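# How many Normal components imitate a Gumbel law? Sharp limits for ICE-based and optimal mixture model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Integrated Cumulative Error (ICE) criterion of Vandekerkhove, Padbidri and McDowell is consistent for a fixed, regular collection of non-nested Normal–Gumbel mixture models. We determine how far consistency can extend when the number of Normal components grows with the sample size. Approximating a Gumbel law within $\varepsilon$ by a Normal mixture with free weights, means and variances takes $(c+o(1))\log(1/\varepsilon)\log\log(1/\varepsilon)$ components. The constant is explicit: $c\approx0.376$ for the ICE distance between two laws, $c\approx0.454$ for the Kolmogorov–Smirnov distance, and $c\approx0.567$ for the Hellinger and root Shannon–Jensen distances. We deduce a sharp threshold $\gamma\approx0.284$ for distinguishing, from $n$ observations, Gumbel mixtures with parameters in a compact set from Normal mixtures with $\gamma\log n\log\log n$ components. For two fully specified candidates, the worst-case thresholds of the ICE and Kolmogorov–Smirnov rules are strictly smaller, about $0.188$ and $0.227$.

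**AMS subject classifications:** Primary 62G10, 62G20; secondary 41A30, 62E17.

**Keywords and phrases:** Gumbel, heat equation, lower bound, mixture, model selection, probability distance.

**Contents:** 1. Introduction. 2. Problem and methodology. 3. Assumptions and asymptotic results. 4. Summary and conclusions. Appendix A: Proofs. Appendix B: Supplementary materials. References.

## 1. Introduction

A practitioner who models maxima by a mixture often attaches a meaning to the type of each component. In the metal fatigue study of Vandekerkhove, Padbidri and McDowell [1], Gumbel and Normal components stand for different physical regimes. These authors prove, by the method of Teicher [2], that finite Normal–Gumbel mixtures are identifiable. They also prove that their ICE criterion is consistent over a fixed, regular collection of non-nested models, and in their simulations it usually outperforms the Kolmogorov–Smirnov (KS) and Shannon–Jensen (SJ) criteria. Since Normal mixtures are dense, such guarantees must stop once the collection contains enough Normal components. The aim of this paper is to find where they stop, for each distance and for the best possible procedure.

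The underlying question is how well $k$ Normal components can approximate a Gumbel law. Such approximations are computed numerically for auxiliary mixture sampling, see Frühwirth-Schnatter and Frühwirth [3]. General theory provides algebraic upper bounds for smooth densities, see Kruijer et al. [4], and moment-matching bounds for targets that are themselves Normal mixtures, see Ghosal and van der Vaart [5]. Ma, Wu and Yang [6] obtain matching orders when the target and the approximant are location mixtures with one common variance. Li [7] characterizes the best Normal scale mixtures for the logistic law.

The closest work is that of Darrow [8], who finds sharp root-exponential rates for signed Gaussian sums with free centers and widths. There the cost comes from real singularities or algebraic tails of the target, and the Gumbel density has neither. Our obstruction comes from the positivity of the weights, combined with one exponential and one doubly exponential tail. To our knowledge, even the order of the optimal number of components was not known for this target. We obtain the order and the leading constant.

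The paper is organized as follows. Section 2 describes the selection problem and the method. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs, which rely on three lemmas established in Appendix B.

## 2. Problem and methodology

We identify a law with its cdf and write densities in lower case. Let $\Phi$ be the standard Normal cdf and $F_\circ(x)=\exp(-e^{-x})$ the standard Gumbel cdf. The competing models are

$$
\mathcal N_k:=\Big\{\sum_{j=1}^k w_j\Phi\Big(\frac{\cdot-\mu_j}{\sigma_j}\Big):\ w_j\ge0,\ \sum_j w_j=1,\ \mu_j\in\mathbb R,\ \sigma_j>0\Big\},
$$

$$
\mathcal G:=\Big\{\int F_\circ\Big(\frac{\cdot-\mu}{\beta}\Big)\,d\Pi(\mu,\beta):\ \Pi\text{ a probability measure on }\Theta\Big\}.
$$

**Model Selection Problem.** *For which sequences $k_n$ can an iid sample $X_1,\dots,X_n$ reveal whether its law belongs to $\mathcal G$ or to $\mathcal N_{k_n}$? Does the ICE distance reach this limit?*

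**Distances.** We consider

$$
ICE(F,G):=\frac12\int|F-G|\,dF,\qquad KS(F,G):=\|F-G\|_\infty,
$$

$$
SJ(F,G):=\frac12\int\Big(f\log\frac{2f}{f+g}+g\log\frac{2g}{f+g}\Big).
$$

In [1] the ICE integral is taken against the average of the true law and all candidates. When this pool consists of $F$ and $G$ only, it gives the formula above whatever the weights, because $\int|F-G|\,d(F-G)=0$. Larger pools are discussed in Section 3. A pointwise comparison of integrands shows that $\sqrt{SJ}$ is within universal constants of the Hellinger distance $H:=\|\sqrt f-\sqrt g\|_2$.

**Selection rules.** Let $\bar F_n$ be the empirical cdf, and let $F$ and $G$ be two fully specified candidates. The *KS rule* selects the one closer to $\bar F_n$ in supremum norm. The *ICE rule* selects the one closer in $L^1(\mathbb M_n)$, where $\mathbb M_n$ is the empirical measure of the data pooled with one simulated $n$-sample from each candidate. These are the rules of [1] when there is no parameter to fit.

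**Proposed Methodology.** We regard a component $N(\mu,\sigma^2)$ as a heat source at the point $(\mu,\sigma^2)$. If little mass may leak into the thin left tail of the Gumbel law, then every component of appreciable weight must satisfy a lower bound on $\mu/\sigma$. It therefore lies on one side of a parabola. For the lower bound, we count sign changes of a solution of the heat equation inside this parabola. For the upper bound, we represent the Gumbel density on a half-line by sources on the parabola and on a straight line, and then discretize.

**Discussion.** Suppose that the distance is $\varepsilon$. All three distances tolerate errors of order about $\varepsilon$ where the density is not small. They differ in the mass they tolerate in the far left tail, which is $\varepsilon^{\alpha_d}$ with

$$
\alpha_{ICE}=\tfrac12,\qquad \alpha_{KS}=1,\qquad \alpha_{\sqrt{SJ}}=2 .
$$

The weak tail sensitivity of cdf-based statistics is well known, see for instance Dümbgen and Wellner [9]. Our results give its exact cost in the present problem.

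## 3. Assumptions and asymptotic results

**Assumption (C).** The set $\Theta\subset\mathbb R\times(0,\infty)$ is compact and contains $(0,1)$.

For $|\theta|<\pi/4$ and $\alpha>0$, define

$$
\kappa(\theta):=\frac{\sin^2\theta}{\cos2\theta},\qquad
c(\alpha):=\min_{0<\theta<\pi/4}\frac{1+\alpha\,\kappa(\theta)}{2\pi\theta}.\tag{1}
$$

Put $c_d:=c(\alpha_d)$ and $\gamma_d:=c_d/2$. Their rounded values are as follows.

| $d$ | $ICE$ | $KS$ | $\sqrt{SJ}$ |
|---|---|---|---|
| $c_d$ | 0.376 | 0.454 | 0.567 |
| $\gamma_d$ | 0.188 | 0.227 | 0.284 |

We write $\gamma_*:=c(2)/2$ for the largest of the $\gamma_d$, and $\ell(\varepsilon):=\log(1/\varepsilon)\log\log(1/\varepsilon)$.

**Theorem 1.** *Assume (C), let $d\in\{ICE,KS,\sqrt{SJ}\}$, and let $\varepsilon\to0$.*

*i) There is a Normal mixture $G$ with at most $(c_d+o(1))\ell(\varepsilon)$ components such that $d(F_\circ,G)\le\varepsilon$.*

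*ii) If $F\in\mathcal G$, $G\in\mathcal N_k$ and $d(F,G)\le\varepsilon$, then $k\ge(c_d-o(1))\ell(\varepsilon)$, uniformly in $F$ and $G$.*

*Consequently, the $d$-distance from $\mathcal N_k$ to $F_\circ$, and also to the whole class $\mathcal G$, is*

$$
\exp\Big(-(1+o(1))\frac{k}{c_d\log k}\Big),\qquad k\to\infty .
$$

The order is the same for every fixed Normal–Gumbel mixture that has a Gumbel component.

**Corollary 2.** *Fix a mixture of $r\ge0$ Normal and $q\ge1$ Gumbel laws with positive weights. For each of the three distances, the least number of Normal components approximating it within $\varepsilon$ lies between $(c_d/2-o(1))\ell(\varepsilon)$ and $(q\,c(2)+o(1))\ell(\varepsilon)$.*

**Theorem 3.** *Assume (C), and let $k_n\sim\gamma\log n\log\log n$ with $\gamma>0$.*

*i) Suppose $\gamma<\gamma_*$. Select $\mathcal G$ if and only if*

$$
\min_iX_i>-(\log\log n)^2\quad\text{and}\quad\inf_{F\in\mathcal G}\|\bar F_n-F\|_\infty\le\frac{\log n}{\sqrt n}.\tag{2}
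$$

*The error probability tends to zero uniformly over $\mathcal G\cup\mathcal N_{k_n}$.*

*ii) Suppose $\gamma>\gamma_*$. There are $G_n\in\mathcal N_{k_n}$ such that the total variation distance between $F_\circ^{\otimes n}$ and $G_n^{\otimes n}$ tends to zero. Hence every procedure has worst-case error probability at least $1/2-o(1)$.*

*iii) Let $d\in\{ICE,KS\}$, and consider the $d$ rule with two fully specified candidates, one of which is true. If $\gamma<\gamma_d$, its error probability tends to zero uniformly over the pairs in $\mathcal G\times\mathcal N_{k_n}$. If $\gamma>\gamma_d$, there are $G_n\in\mathcal N_{k_n}$ such that, for data from $F_\circ$, the rule prefers $G_n$ to $F_\circ$ with probability tending to $1/2$.*

Thus for $\gamma_{ICE}<\gamma<\gamma_*$, the ICE rule can be no better than a coin toss even when it is given both laws, while (2) solves the full composite problem. In terms of sample size, if $n_*$ observations are needed against $k$ Normal components, the KS and ICE rules need in the worst case $n_*^{\gamma_*/\gamma_d+o(1)}$. The two exponents are about $1.25$ and $1.51$.

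**Remark (larger pools).** Suppose that the ICE integrating measure gives a fixed positive weight to $F$ and also to some fixed Normal law. Then Theorem 1 holds for this version of ICE with $c(1)$ in place of $c(1/2)$. Adding a wrong Normal candidate to the pool therefore raises the ICE constant to that of KS. No pool can raise it further, since the ICE distance is always at most $KS/2$.

All these statements are proved in Appendix A.

## 4. Summary and conclusions

We have located the number of Normal components at which a Gumbel mixture ceases to be recognizable. No procedure, including the fitted ICE procedure of [1], is uniformly consistent beyond $(\gamma_*+o(1))\log n\log\log n$ components. Checking the sample minimum together with the KS statistic reaches this limit.

The results are asymptotic and worst-case. The $o(1)$ terms in our proofs decay slowly, and the approximating mixtures contain very small weights. There is therefore no conflict with the favorable performance of ICE on the small models simulated in [1].

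We have not determined the exact threshold of the ICE procedure when parameters are fitted by likelihood, nor the constant in Corollary 2. We also leave open the reverse problem of imitating a Normal law by Gumbel components with free scales.

## Appendix A: Proofs

### A.1. Notation and tools

Throughout, $L\to\infty$ and $\Lambda:=\log L$. A quantity is *negligible* if it is $O(e^{-CL})$ for every $C$. We write $\varphi_s$ for the $N(0,s)$ density and $Z$ for a standard Normal variable.

A function $u(x,\tau)$, $\tau\ge0$, is called *caloric* if $u_\tau+\frac12u_{xx}=0$, so that heat flows toward $\tau=0$. The kernel

$$
K_{\mu,\sigma}(x,\tau):=\varphi_{\sigma^2-\tau}(x-\mu)\,\mathbb I_{\tau<\sigma^2}
$$

is smooth and caloric away from its *source* $(\mu,\sigma^2)$. The Gumbel density $f_\circ$ has the smooth caloric extension

$$
v(x,\tau):=\sum_{j\ge1}\frac{(-1)^{j-1}}{(j-1)!}\,e^{-jx-j^2\tau/2}.
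$$

The function $\kappa$ enters both bounds through the identity

$$
\operatorname{Re}(re^{i\theta}-1)^2=\cos2\theta\,\Big(r-\frac{\cos\theta}{\cos2\theta}\Big)^2-\kappa(\theta),\qquad r\in\mathbb R.\tag{3}
$$

**Lemma 1.** *Let $\mathcal D=\{\tau\ge0,\ \max(x_-,\rho\sqrt\tau)\le x\le x_+\}$, where $0<x_-<x_+$ and $\rho>0$. Let $\Gamma$ be the union of its two vertical sides and its parabolic arc. Let $u=\sum_{j=1}^kw_jK_{\mu_j,\sigma_j}-V$, where $w_j>0$ and $V$ is smooth and caloric on $\mathcal D$. Suppose that $\Gamma$ contains no source and that $u<0$ on $\Gamma$. If $u(\cdot,0)$ is positive at $N$ points of $[x_-,x_+]$, and negative somewhere between any two of them, then $N\le k$.*

**Lemma 2.** *Let $\nu$ be a positive measure of mass at most one on a compact interval $I$. Let $0<\theta<1$, $\Omega>0$, $E\ge2$ and $P:=|I|+2E$. There is a positive measure $\nu'$ on $I$, with the same mass and at most $P\Omega/2\pi+1$ atoms, such that*

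$$
\Big|\int\psi\,d(\nu-\nu')\Big|\le\frac{CP}{\theta}\,e^{-\theta\Omega(1-E^{-2})}\sup_{|\operatorname{Im}y|\le\theta}|\psi(y)|
$$

*for every $\psi$ holomorphic and bounded on this strip. The constant $C$ is universal.*

**Lemma 3.** *i) If $x\ge1$, then $v\ge\frac12e^{-x-\tau/2}$ and $v_x<0$.*

*ii) If $\tau e^{-x}\le\eta\le1/4$, then $v\ge\exp(-x-\tau/2-e^{2\eta}e^{-x})$ and $v_x\le2e^{-x}v$.*

### A.2. The lower bound

The proof of the next proposition follows the alternation principle of de la Vallée Poussin, with an oscillating caloric function as the comparison term.

**Proposition 4.** *Fix $\alpha>0$ and $p\in(0,1]$, and let $\Lambda^2\le a\le L^{2/3}$. Suppose that $F\in\mathcal G$ and $G\in\mathcal N_k$ satisfy*

$$
G(-a)\le e^{-\alpha L},\qquad\int_a^{L/\Lambda}|G-pF-(1-p)|\,dx\le e^{-L}.\tag{4}
$$

*Then $k\ge(c(\alpha)-o(1))L\log(L/a)$, where the $o(1)$ depends only on $\alpha$, $p$ and $\Theta$.*

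*Proof.* We may assume that $k\le L^2$ and that all weights are positive. Fix $\delta\in(0,1)$ and set

$$
\rho^2/2:=(1-\delta)\alpha L+1,\qquad\Omega:=2\pi(1-\delta)c(\alpha)L .
$$

Move the origin to a point of $[-a-1,-a]$, and then choose $x_+\in[L/\Lambda-1,L/\Lambda]$, so that in the new coordinates

$$
|\mu_j-\rho\sigma_j|,\ |\mu_j-2a|,\ |\mu_j-x_+|\ \ge L^{-3}\quad\text{for all }j.\tag{5}
$$

This is possible because the excluded choices have measure $O(1/L)$. Now $G(0)\le e^{-\alpha L}$, and the integral bound in (4) holds on the window $[a\Lambda,x_+/\Lambda]$. Take $\mathcal D$ as in Lemma 1 with $x_-=2a$. By (5), no source lies on $\Gamma$.

*The Normal mixture.* Let $U:=\sum_jw_jK_{\mu_j,\sigma_j}$. Since $\varphi_s(z)\le1/|z|$, we have $U\le L^3$ on the vertical sides.

On the arc $x=\rho\sqrt\tau$, consider a component with $s:=\sigma_j^2-\tau>0$, and put $Q:=(x-\mu_j)^2/2s$. Then

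$$
L^{-3}\le|\mu_j-\rho\sigma_j|\le\sqrt s\,(\rho+\sqrt{2Q}),\qquad
\mu_j\le\rho\sqrt\tau+\sqrt{2Qs}\le\sigma_j\sqrt{\rho^2+2Q}.
$$

By the first inequality, the component contributes at most $L^3(\rho+\sqrt{2Q})w_je^{-Q}$. By the second, $w_j\Phi(-\sqrt{\rho^2+2Q})\le G(0)\le e^{-\alpha L}$. For $Q\le L$, Mills' ratio then gives $w_je^{-Q}\le C\sqrt L\,e^{-\delta\alpha L}$. For $Q>L$ we use $w_j\le1$. Summing over $j$,

$$
U\le e^{-\min(\delta\alpha,1)L+o(L)}\quad\text{on the arc}.\tag{6}
$$

*The Gumbel mixture.* Let $v_F(x,\tau):=\int\beta^{-1}v((x-\mu)/\beta,\tau/\beta^2)\,d\Pi$. In the new coordinates $\mu=a+O(1)$. On $\mathcal D$ we have $2a\le x=o(L)$ and $\tau=o(L)$. Lemma 3 i) therefore yields

$$
v_F\ge e^{-o(L)}\quad\text{on }\mathcal D.\tag{7}
$$

*The oscillating term.* For $x>0$, let $W(x,\tau):=\operatorname{Re}\mathbb E(x+i\sqrt\tau Z)^{i\Omega}$. This function is caloric, it satisfies $W(x,0)=\cos(\Omega\log x)$, and $|W|\le e^{\pi\Omega/2}$. On the arc,

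$$
|W|\le|\mathbb E(1+iZ/\rho)^{i\Omega}|=\frac{\rho}{\sqrt{2\pi}}\Big|\int_{\operatorname{Re}z=1}z^{i\Omega}e^{\rho^2(z-1)^2/2}\,dz\Big|.
$$

Move the contour to the hyperbola $z=e^{i\theta}\cos\theta/\cos2\theta$, $|\theta|<\pi/4$. On it, (3) gives $\operatorname{Re}(z-1)^2=-\kappa(\theta)=1-\operatorname{Re}z$. On a horizontal segment joining the two contours, $\operatorname{Re}(z-1)^2$ is largest at the hyperbola, so these segments contribute nothing in the limit.

By (1), $\Omega|\theta|\le(1-\delta)L+(\rho^2/2-1)\kappa(\theta)$. The integrand thus has modulus at most $e^{(1-\delta)L}e^{1-\operatorname{Re}z}$, and

$$
|W|\le C\rho\,e^{(1-\delta)L}\quad\text{on the arc}.\tag{8}
$$

*Two barriers.* With $\lambda:=L/a$ and $N:=\lfloor\rho^2/16\rfloor$, define the caloric functions

$$
h_-:=\exp\big(\lambda(a\Lambda/2-x)-\lambda^2\tau/2\big),\qquad
h_+:=(\sqrt\Lambda/x_+)^N\,\mathbb E(x+i\sqrt\tau Z)^N .
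$$

The last expectation equals $\prod_l(x-\xi_l\sqrt\tau)$, where the $\xi_l$ are the zeros of the probabilists' Hermite polynomial of degree $N$. They satisfy $|\xi_l|\le2\sqrt N\le\rho/2$. Hence $h_+\ge(\sqrt\Lambda\,x/2x_+)^N>0$ on $\mathcal D$.

It follows that $1/h_+$ is negligible on the right side of $\mathcal D$. On the left side $\lambda^2\tau=O(L)$, so $1/h_-$ is negligible there. Both $h_-(\cdot,0)$ and $h_+(\cdot,0)$ are negligible on the window.

*Counting signs.* Let

$$
u:=U-pv_F-h_--h_+-e^{-(1-\delta/2)L}\,W .
$$

By (6)–(8), $u<0$ on the arc. The barriers make $u<0$ on the vertical sides.

Let $J$ be an interval of the window between consecutive zeros of $\chi(x):=\cos(\Omega\log x)$. Integration by parts and (4) give $|\int_J(g-pf)\chi|\le\Omega e^{-L}$, whereas $\int_J\chi^2\ge\pi/2\Omega$. Thus $\int_Ju(\cdot,0)\chi<0$, and $u(\cdot,0)$ has the sign opposite to $\chi$ somewhere in each $J$. Lemma 1 gives

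$$
k\ge\frac{\Omega}{2\pi}\log\frac{x_+}{a\Lambda^2}-2=(1-\delta-o(1))\,c(\alpha)L\log(L/a).
$$

Since $\delta$ is arbitrary, the proposition follows. □

*Proof of Theorem 1 ii).* Put $L:=\log(1/\varepsilon)$ and $a:=\Lambda^2$. Uniformly over $\mathcal G$, the value $F(-a)$ is negligible and $f\ge e^{-o(L)}$ on $[a,L/\Lambda]$. Since $KS\le H$, each of the three distances gives $\int_a^{L/\Lambda}|G-F|\le e^{-L+o(L)}$.

Each also gives $G(-a)\le Ce^{-\alpha_dL}$. For KS this is immediate. For $\sqrt{SJ}$, use $\sqrt{G(-a)}\le H+\sqrt{F(-a)}$. For ICE, use $KS^2\le4\,ICE$. To see this last inequality, suppose that $G(x_0)-F(x_0)=\Delta>0$. Then $G-F\ge\Delta-(F-F(x_0))$ to the right of $x_0$, so $\int|G-F|\,dF\ge\Delta^2/2$. The other sign is symmetric.

Now apply Proposition 4 with $p=1$ and $(1-\delta)L$ in place of $L$, and let $\delta\to0$. □

### A.3. The construction

*Proof of Theorem 1 i).* Fix $\delta\in(0,1/2)$, write $\alpha=\alpha_d$, and set

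$$
A:=\alpha L,\quad\rho^2:=2A,\quad M:=(1-\delta)A,\quad x_e:=-\log M,\quad b:=L\Lambda^{1/4},\quad m_0:=\Lambda^{3/2}.
$$

Note that $F_\circ(x_e)=e^{-M}$. We use *parabola components* $N(1+m,m^2/\rho^2)$, whose kernels are denoted by $K_m$, and *line components* $N(x_e+t,t/b)$. We also need the classical formula

$$
e^{-\lambda\xi}=(b'+\lambda)\int_0^\infty e^{-\lambda b'\tau-\lambda^2\tau/2}\varphi_\tau(\xi-b'\tau)\,d\tau,\qquad\xi,\lambda>0,\ b'\ge0.\tag{9}
$$

*Step 1: sources on the parabola.* By Lemma 3 i), $w(s):=-v_x(1,s)$ is positive. Applying (9) termwise with $b'=0$ gives

$$
v(x,\tau)=\int_\tau^\infty w(s)\varphi_{s-\tau}(x-1)\,ds,\qquad x>1 .
$$

In particular $\int_0^\infty w=2(1-F_\circ(1))<1$.

Start a Brownian particle at $(1,s)$, with $s$ distributed as $w(s)\,ds$, and let it move as the level $\tau$ decreases. Let $\nu$ be the sub-probability law of $m=\rho\sqrt\tau$ at its first visit to the parabola $x=1+\rho\sqrt\tau$, $\tau>0$. A particle lying to the right of the parabola has already visited it. The strong Markov property therefore gives

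$$
v(x,\tau)=\int K_m(x,\tau)\,d\nu(m),\qquad x>1+\rho\sqrt\tau.\tag{10}
$$

Away from the parabola, the kernels and their derivatives are locally bounded uniformly in $m$. So (10) holds pointwise and may be differentiated. Define $T(x):=\int_{m\ge m_0}K_m(x,0)\,d\nu(m)$.

*Step 2: sources on the line.* Put $\mathcal Bu(\tau):=(bu-u_x)(x_e+b\tau,\tau)$. By (9), the formula

$$
u(x,0)=\int_0^\infty\mathcal Bu(\tau)\,\varphi_\tau(x-x_e-b\tau)\,d\tau,\qquad x>x_e,\tag{11}
$$

holds for $u=v$.

It also holds for $u=K_m$ when $m\ge\sqrt\Lambda$. Indeed, for large $L$ the source is then to the left of the line $x=x_e+b\tau$, at distance $\Delta_m:=x_e+bs-1-m>0$, where $s=m^2/\rho^2$. Direct differentiation gives

$$
\mathcal BK_m(\tau)=\frac{\Delta_m}{s-\tau}\,K_m(x_e+b\tau,\tau)\ge0.\tag{12}
$$

By the Bachelier–Lévy formula [10, Section 3.5.C], this is the density of the level at which a particle started at the source first meets the line. Thus (11) again follows from the strong Markov property.

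Consequently $f_\circ=S+T$ on $(x_e,\infty)$, where

$$
S(x):=\int_0^\infty\omega(\tau)\varphi_\tau(x-x_e-b\tau)\,d\tau,\qquad
\omega:=\mathcal Bv-\int_{m\ge m_0}\mathcal BK_m\,d\nu(m).
$$

*Step 3: positivity and total mass.* If $\tau\ge\Lambda/\rho^2$, the point $(x_e+b\tau,\tau)$ lies to the right of the parabola. By (10) and (12),

$$
\omega(\tau)=\int_{\rho\sqrt\tau<m<m_0}\mathcal BK_m(\tau)\,d\nu(m)\ge0 .
$$

If $\tau<\Lambda/\rho^2$, then $x=x_e+b\tau$ satisfies $|x|=O(\Lambda^{5/4})=o(m_0)$, $e^{-x}\le M$ and $\tau e^{-x}\le M/b\to0$. Lemma 3 ii) gives $\mathcal Bv\ge(b-2M)v\ge e^{-M-o(L)}$. For $m\ge m_0$ we have $s\ge2\tau$ and $\Delta_m\le bs$, so that

$$
\mathcal BK_m\le2b\rho\exp\big(-A(1-(x-1)/m)^2\big)\le e^{-A+o(L)}.
$$

Since $M=(1-\delta)A$, we get $\omega\ge0$ in this range too.

For $\xi>0$, the form of the line components gives

$$
S(x_e-\xi)=e^{-2b\xi}S(x_e+\xi)\le e^{-2b\xi}f_\circ(x_e+\xi)\le Me^{-M}e^{-(2b-M)\xi}.
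$$

The mass of $S$ to the left of $x_e$ is therefore $o(e^{-M})$. So is that of $T$, which is at most $\Phi(-\rho)\le e^{-A}$. Hence $S+T$ is a positive Normal mixture of total mass $1-e^{-M}+o(e^{-M})<1$.

*Step 4: truncation.* Put

$$
t_0:=\Lambda^{-1/8},\quad t_1:=\Lambda^{13/8},\quad m_1:=L/\Lambda,\quad m_2:=L\Lambda,\quad x_1:=x_e+2t_0 .
$$

We delete three groups of components.

- Parabola components with $m>m_2$. Their weight is at most $2(1-F_\circ(1+m_2))$, which is negligible.
- Line components with $t>t_1$. Their weight is at most $2\int_{x_e+t_1}^\infty S$. This is negligible because $S=\int_{m<m_0}K_m(\cdot,0)\,d\nu$ on $(1,\infty)$ and $(x_e+t_1)/m_0\to\infty$.
- Line components with $t<t_0$. Their mass to the right of $x_1$ is at most $e^{-bt_0/2}$, which is negligible.

Give all the missing weight to the single component $N(x_e-1,L^{-2})$. We obtain a probability density $\tilde g$ for which $\int_{x_1}^\infty|\tilde g-f_\circ|$ is negligible. Since $F_\circ(x_1)=e^{-M+o(L)}$, we also have $\|\tilde g-f_\circ\|_1\le e^{-M+o(L)}$.

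*Step 5: discretizing the line.* For complex $t$ with $\arg t=\vartheta$, the density of a line component at $x_e+\xi$ has modulus

$$
\Big(\frac b{2\pi|t|}\Big)^{1/2}\exp\Big(-\frac{b\cos\vartheta\,(\xi-|t|)^2}{2|t|}+b\xi(1-\cos\vartheta)\Big).
$$

For $|\vartheta|\le\theta:=(L/bt_1)^{1/2}=\Lambda^{-15/16}$, its integral over $\xi\le2t_1$ is at most $2e^L$. Apply Lemma 2 in the variable $y=\log t$, with $E=2$ and $\Omega=10L/\theta$. As test functions $\psi$, take the integrals of the density over Borel subsets of $\{\xi\le2t_1\}$.

Components with $t\le t_1$ have negligible mass on $\{\xi>2t_1\}$. The total $L^1$ error is therefore at most $e^{-5L}$. The number of components is $O(L\Lambda^{15/16}\log\Lambda)=o(L\Lambda)$.

*Step 6: discretizing the parabola.* Now let $\theta$ attain the minimum in (1). We have

$$
K_m(x,0)=\frac{\rho}{m\sqrt{2\pi}}\exp\Big(-A\Big(\frac{x-1}{m}-1\Big)^2\Big).
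$$

Identity (3), with $r=(x-1)/|m|$, shows that for $|\arg m|\le\theta$,

$$
\int|K_m(x,0)|\,dx+\sup_{x\ge2}|K_m(x,0)|\le C\rho\,e^{A\kappa(\theta)}.
$$

Apply Lemma 2 in the variable $y=\log m$, with $E=\sqrt\Lambda$.

On $[m_0,m_1]$, take $\Omega=2\pi c(\alpha)L$, so that $\theta\Omega=L+A\kappa(\theta)$. This uses $(c(\alpha)+o(1))L\Lambda$ components. The resulting change $R$ in the density satisfies

$$
\|R\|_1+\sup_{x\ge2}|R(x)|\le e^{-L+o(L)},\qquad\int_{\mathbb R\setminus I}|R|\le e^{-A+o(L)},\tag{13}
$$

where $I:=[2,1+3m_1]$. The second bound holds because each component involved has mass at most $\Phi(-\rho(1-1/m_0))+\Phi(-2\rho)$ outside $I$.

On $(m_1,m_2]$, take $\Omega$ six times larger. This uses $O(L\sqrt\Lambda)$ components, with $L^1$ error at most $e^{-5L}$.

*Step 7: the three distances.* The final mixture $G$ has at most $(c(\alpha)+o(1))L\Lambda$ components. Moreover $g-f_\circ=R+R'$, where $\|R'\|_1\le e^{-M+o(L)}$ and $\int_{x_1}^\infty|R'|\le e^{-4L}$. In all three cases $KS\le e^{-M+o(L)}+e^{-L+o(L)}$, which settles $\alpha=1$.

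For $\alpha=1/2$,

$$
2\,ICE\le F_\circ(x_1)\,KS+\sup_{x\ge x_1}|G-F_\circ|\le e^{-2M+o(L)}+e^{-L+o(L)}.
$$

For $\alpha=2$, use $(\sqrt g-\sqrt{f_\circ})^2\le\min\{|g-f_\circ|,(g-f_\circ)^2/f_\circ\}$. Since $f_\circ\ge e^{-o(L)}$ on $I$, (13) gives

$$
H^2\le2\|R'\|_1+\int_{\mathbb R\setminus I}|R|+4\int_I\frac{R^2}{f_\circ}\le e^{-2(1-\delta)L+o(L)}.
$$

In each case $d(F_\circ,G)\le e^{-(1-\delta)L+o(L)}$. Take $L=(1-2\delta)^{-1}\log(1/\varepsilon)$ and let $\delta\to0$. The last assertion of Theorem 1 follows by inverting i) and ii). □

### A.4. Consequences

*Proof of Corollary 2.* Write the target as $pF+(1-p)F'$, with $F$ a Gumbel mixture and $F'$ a Normal mixture. Take $L=\log(1/\varepsilon)$ and $a=\Lambda\sqrt L$, so that $F'(-a)$ and $1-F'(a)$ are negligible. The proof of Theorem 1 ii) then gives (4), with $(1-\delta)L$ in place of $L$. Since $\log(L/a)\sim\Lambda/2$, the lower bound follows.

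For the upper bound, keep $F'$ and approximate each Gumbel component separately in Hellinger distance. Then use the convexity of $H^2$ and the bound $d\le CH$. □

*Proof of the Remark.* The upper bound follows from the one for KS. For the lower bound, take $a=\Lambda^2$. The integrating measure now has density at least $e^{-o(L)}$ on $[-a,-a+1]$, as well as on $[a,L/\Lambda]$. A distance at most $e^{-L}$ therefore forces $G(-a)\le e^{-L+o(L)}$, and Proposition 4 applies as before with $\alpha=1$. □

*Proof of Theorem 3.* We use throughout that $\bar F_n$ is within $O_P(n^{-1/2})$ of the true cdf in supremum norm, uniformly over the true law.

i) Put $a=(\log\log n)^2$. Since $\sup_{F\in\mathcal G}nF(-a)\to0$, condition (2) holds under $\mathcal G$ with probability tending to one.

Choose $\delta>0$ with $c(2)(1/2-\delta)>\gamma$, and let $L=(1/2-\delta)\log n$. By Proposition 4 with $\alpha=2$ and $p=1$, every $G\in\mathcal N_{k_n}$ satisfies, for large $n$,

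$$
G(-a)>n^{-1+2\delta}\quad\text{or}\quad\inf_{F\in\mathcal G}KS(F,G)\ge n^{-1/2+\delta}/L .
$$

In either case the corresponding part of (2) fails with probability tending to one, uniformly in $G$.

ii) For some $\delta>0$, Theorem 1 i) provides $G_n\in\mathcal N_{k_n}$ with $H(F_\circ,G_n)\le n^{-1/2-\delta}$. The total variation distance between the product laws is at most $\sqrt n\,H\to0$.

iii) Let $\|\cdot\|$ be the norm used by the rule. An error requires $\|F-G\|$ to be at most twice the supremum distance between $\bar F_n$ and the true cdf, which is $O_P(n^{-1/2})$.

If $\gamma<\gamma_d$, Theorem 1 ii) gives $d(F,G)\ge n^{-1/2+\delta}$ for some $\delta>0$, uniformly over the pairs. This settles KS. For ICE, the variable $\int|F-G|\,d\mathbb M_n$ has mean $2\,ICE(F,G)$ and variance at most $ICE(F,G)/n$. Chebyshev's inequality completes this case.

If $\gamma>\gamma_d$, choose $\delta>0$ and $G\in\mathcal N_{k_n-1}$ with $d(F_\circ,G)\le n^{-1/2-2\delta}$. Put

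$$
\eta:=n^{-1/2-\delta},\qquad G_n:=(1-\eta)G+\eta\,\Phi(\cdot+\log n),\qquad q_n:=\Phi(\cdot+\log n)-F_\circ .
$$

Then $G_n-F_\circ=\eta q_n+(1-\eta)(G-F_\circ)$, and $\|G-F_\circ\|=o_P(\eta)$. For ICE, this holds because the expectation of the norm is at most $2\,ICE(F_\circ,G)+\eta\,KS(F_\circ,G)=o(\eta)$. With $D_n:=F_\circ-\bar F_n$, the rule is decided by the sign of

$$
\eta^{-1}\big(\|D_n+\eta q_n\|-\|D_n\|\big)+o_P(1).\tag{14}
$$

By Skorokhod's representation we may suppose that, almost surely, $\sqrt nD_n\to B\circ F_\circ$ uniformly and $\mathbb M_n\to F_\circ$ weakly, where $B$ is a Brownian bridge. Also $|q_n|\le1$, $q_n\to1-F_\circ$ locally uniformly, and $\sqrt n\,\eta\to0$.

Wherever $|D_n|>\eta$, we have $|D_n+\eta q_n|-|D_n|=\eta q_n\operatorname{sign}D_n$. Almost surely, $|B|$ has a unique maximizer $u_*\in(0,1)$, and the zero set of $B$ is closed and Lebesgue-null. Hence (14) converges in law to

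$$
(1-u_*)\operatorname{sign}B(u_*)\quad\text{for KS},\qquad
\int_0^1(1-u)\operatorname{sign}B(u)\,du\quad\text{for ICE}.
$$

Both limits are symmetric, and the first is never zero. For the second, write $B(u)=\tilde B(u)+\xi\sin\pi u$, with $\xi$ Normal and independent of $\tilde B$. Since $\tilde B(u)/\sin\pi u$ is continuous on $(0,1)$, the integral is strictly increasing in $\xi$ while its value lies in $(-1/2,1/2)$. It thus vanishes for at most one $\xi$, and has no atom at zero. The probability of selecting $G_n$ therefore tends to $1/2$. □

## Appendix B: Supplementary materials

### B.1. Counting sign changes

Lemma 1 is a Sturm-type statement, see Angenent [11]. On the whole line, Kalai, Moitra and Valiant [12] used the heat equation to bound the number of zeros of a Gaussian sum. We need a version with a moving boundary, and give a direct proof.

*Proof of Lemma 1.* Merge equal sources. By subtracting a small positive constant from $u$, we may assume that each remainder $r_j:=u-w_jK_{\mu_j,\sigma_j}$ is nonzero at its source, whenever that source lies in $\mathcal D$. Let $\mathcal P$ be the set of points of $\mathcal D$, other than sources, where $u>0$. It is relatively open and disjoint from $\Gamma$.

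*Each source is in the closure of at most one component of $\mathcal P$.* If $r_j>0$ at the source, a punctured neighborhood lies in $\mathcal P$. Suppose that $r_j<0$, and take a small box around the source. In this box, $\mathcal P$ is the set where $\tau<\sigma_j^2$ and $\log(w_jK_{\mu_j,\sigma_j})-\log(-r_j)>0$. This function is positive at $x=\mu_j$, and its second $x$-derivative is $-1/(\sigma_j^2-\tau)+O(1)<0$. The horizontal sections of the set are thus intervals containing $\mu_j$, so the set is connected.

*Each component has a source in its closure.* Otherwise, for small $\epsilon>0$, the maximum of $u+\epsilon\tau$ over the closure is attained in the component itself. At that point $(\partial_\tau+\frac12\partial_{xx})(u+\epsilon\tau)\le0$, even if $\tau=0$. But this expression equals $\epsilon$. Hence $\mathcal P$ has at most $k$ components.

*The $N$ given points lie in distinct components.* Otherwise, join two of them by a simple polygonal arc in $\mathcal P$ that meets $\tau=0$ only at its ends. Together with the base segment, it bounds a closed polygon in $\mathcal D$ containing a point where $u<0$. The function $u-\epsilon\tau$ is lower semicontinuous, so it attains its minimum on the polygon. For small $\epsilon$, the minimizer $(x_0,\tau_0)$ is not on the arc.

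Near this point and for $\tau\ge\tau_0$, the kernels with $\sigma_j^2\le\tau_0$ vanish and the others are smooth. With a one-sided derivative in $\tau$, we obtain $-\epsilon=(\partial_\tau+\frac12\partial_{xx})(u-\epsilon\tau)\ge0$, a contradiction. □

### B.2. Positive quadrature

Discretizing a mixing measure by moment matching is standard [5, 6]. Darrow [8] also applies quadrature across logarithmic scales to Gaussians whose centers move with their widths. Lemma 2 is the form of these ideas that our constant requires.

*Proof of Lemma 2.* Center $I$ at zero, and let $N:=\lfloor P\Omega/2\pi\rfloor$. Under the substitution $t=\tan(\pi y/P)$, the $P$-periodic trigonometric polynomials of degree at most $N$ become the functions $p(t)/(1+t^2)^N$ with $\deg p\le2N$. Gauss quadrature for $(1+t^2)^{-N}d\nu$ yields a positive measure $\nu'$ on $I$, with at most $N+1$ atoms, that integrates them exactly.

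Suppose that $|\psi|\le1$ on the strip. With $s:=E^2/2\theta\Omega$, put

$$
\zeta(y):=\int_{-P/2}^{P/2}\varphi_s(y-t)\,dt,\qquad\Psi(y):=\sum_{l\in\mathbb Z}(\psi\zeta)(y+lP).
$$

The translates of $\zeta$ sum to one, and $1-\zeta\le e^{-\theta\Omega}$ on $I$. Hence $|\Psi-\psi|\le2e^{-\theta\Omega}$ on $I$.

On the strip, $|\Psi|\le e^{\theta^2/2s}\le e^{\theta\Omega/E^2}$. The $j$th Fourier coefficient of $\Psi$ therefore has modulus at most $e^{\theta\Omega/E^2}e^{-2\pi\theta|j|/P}$. Summing over $|j|>N$ proves the lemma. □

### B.3. The caloric extension of the Gumbel density

*Proof of Lemma 3.* i) For $x\ge1$, the series for $v$ and $-v_x$ alternate, and the ratios of consecutive terms have modulus at most $1/e$ and $2/e$ respectively.

ii) Write $v=e^{-x-\tau/2}Y(z)$, where $z=e^{-x-3\tau/2}$ and

$$
Y(z):=\sum_{j\ge0}\frac{(-z)^j}{j!}\,e^{-j(j-1)\tau/2}.
$$

Then $Y(0)=1$ and $Y'(z)=-Y(e^{-\tau}z)$. We use the standard non-oscillation argument for delay equations, see [13]. As long as $Y>0$, the function $h:=-Y'/Y$ satisfies

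$$
h(0)=1,\qquad h(z)=\exp\int_{e^{-\tau}z}^zh .
$$

If $h\le2$ on $[0,z)$ and $\tau z\le\eta$, then $Y(z)>0$ and $h(z)\le e^{2\eta}<2$. By continuity, $Y>0$ and $h\le e^{2\eta}$ throughout the range $\tau z\le\eta$. Thus $Y(z)\ge\exp(-e^{2\eta}z)$ and $v_x/v=-1+zh(z)\le2z$. Since $z\le e^{-x}$, both claims follow. □
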